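\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Exact $\Lambda(\Phi)$-Sets in Orlicz Spaces Close to $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi(u)=u^2\psi(u)$ be a Young function with $\psi$ nondecreasing and unbounded. Our main result states that if $\psi(u^2)=O(\psi(u))$, then there is a set $E\subset\Z$ for which $L^\Phi$ is the smallest rearrangement invariant space containing $L^2_E$. Thus $E$ is a $\Lambda(\Psi)$-set if and only if $L^\Phi\subset L^\Psi$. This covers every space $L^2(\log L)^\alpha$, $\alpha>0$, and extends the theorems of Bourgain and Ryou on exact sets to these spaces of index $2$.

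The proof rests on a random selection theorem for sets of characters with few points in every subspace of logarithmic dimension. For such sets, the factor $\log^{\alpha/2}(\log N)$ in a theorem of Burstein disappears, and the density can be raised to $\log^{-\alpha}N$.

Assuming only $\Phi(u)\le e^{Cu^2}$ in place of the regularity of $\psi$, we construct a $\Lambda(\Phi)$-set which is not a $\Lambda(\Psi)$-set for any essentially larger $\Psi$. Lastly, we show that the main result needs some regularity: two different Orlicz spaces in this range can have the same $\Lambda(\Phi)$-sets.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $P$ be the Haar probability measure on a torus $\T^d$, and let $\chi_\gamma(x)=e^{2\pi i\gamma\cdot x}$ for $\gamma\in\Z^d$. For $E\subset\Z^d$, an \emph{$E$-polynomial} is an element of $\operatorname{span}(\chi_\gamma)_{\gamma\in E}$. It is a \emph{unit} polynomial if its $L^2$ norm is $1$. The closure of the $E$-polynomials in $L^2$ is denoted by $L^2_E$. For $p>2$, Rudin \cite{Rudin} called $E$ a $\Lambda(p)$-set if $L^2_E\subset L^p$, and asked whether this property depends on $p$. Bourgain \cite{Bourgain} gave the answer.

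\begin{theorem}[Bourgain]
For every $p>2$, some $\Lambda(p)$-set in $\Z$ is not a $\Lambda(q)$-set for any $q>p$.
\end{theorem}

A second proof is due to Talagrand \cite{Talagrand}. The same question can be asked in the finer scale of Orlicz spaces.

\begin{definition}
A \emph{Young function} is a convex, increasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$. The norm of $L^\Phi$ is $\|f\|_\Phi=\inf\{k>0:\int\Phi(|f|/k)\le1\}$. Put
$$
K_\Phi(E)=\sup\{\|f\|_\Phi: f\text{ is a unit $E$-polynomial}\}.
$$
We call $E$ a \emph{$\Lambda(\Phi)$-set} if $K_\Phi(E)<\infty$. It is an \emph{exact} $\Lambda(\Phi)$-set if, for every Young function $\Psi$, it is a $\Lambda(\Psi)$-set precisely when $L^\Phi\subset L^\Psi$.
\end{definition}

Ryou \cite{Ryou} constructed exact sets for a class of Young functions whose lower Matuszewska--Orlicz index exceeds $2$. The following is a special case.

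\begin{theorem}[Ryou]
If $p>2$, $\alpha>0$ and $\Phi(u)=u^p\log^\alpha u$ for large $u$, then $\Z$ contains an exact $\Lambda(\Phi)$-set.
\end{theorem}

Both constructions select about $\Phi^{-1}(N)^2$ points of $\{1,\dots,N\}$ at random. The selected set has bounded $K_\Phi$, and its size rules out any better estimate. At $p=2$, Burstein \cite{Burstein} proved the next result.

\begin{theorem}[Burstein]\label{burstein}
Let $\alpha>0$ and $\Phi(u)=u^2\log^\alpha u$ for large $u$. From $N$ orthogonal functions $\varphi_i$ bounded by $1$, select a set $I$ by keeping each index independently with probability $1/(e\log^{\alpha+1}N)$. With probability at least $1/4$,
$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\le K(\alpha)\log^{\alpha/2}(\log N)\,\|a\|_2\qquad\text{for all }a.
$$
\end{theorem}

He also showed that the factor $\log^{\alpha/2}(\log N)$ is needed for random subsets of $\{1,\dots,N\}$. Since it is unbounded, Theorem \ref{burstein} does not produce infinite $\Lambda(\Phi)$-sets. Nor can size detect exactness here. A $\Lambda(\Phi)$-set for this $\Phi$ contains no parallelepipeds of large dimension (see \cite{FP}), so it has $O(N^{1-\eps})$ points in $\{1,\dots,N\}$ for some $\eps>0$. Exact sets close to $L^2$ therefore require a different construction.

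\begin{definition}
A Young function $\Phi(u)=u^2\psi(u)$ is \emph{superquadratic} if $\psi$ is nondecreasing and unbounded. It is of \emph{logarithmic type} if, in addition, $\psi(u^2)\le C\psi(u)$ for large $u$. A Young function $\Psi$ is \emph{essentially larger} than $\Phi$ if, for every $K$, we have $\Phi(Ku)\le\Psi(u)$ for large $u$.
\end{definition}

The functions $u^2\log^\alpha u$ and $u^2(\log\log u)^\alpha$, $\alpha>0$, are of logarithmic type. The sets which are $\Lambda(\Phi)$ for some superquadratic $\Phi$ are known as uniformizable $\Lambda(2)$-sets \cite{Fournier}. We prove three theorems about them.
\begin{enumerate}
\item If $\Phi$ is of logarithmic type, there is an exact $\Lambda(\Phi)$-set $E\subset\Z$. In fact, the tail of each function in $L^\Phi$ is dominated by the tail of a function in $L^2_E$ (Theorem \ref{main}).
\item If $\Phi$ is superquadratic and $\Phi(u)\le e^{Cu^2}$, some $\Lambda(\Phi)$-set is not a $\Lambda(\Psi)$-set for any essentially larger $\Psi$ (Theorem \ref{general}).
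\item Some $\Phi$ as in (2) has no exact set (Theorem \ref{sharp}).
\end{enumerate}

\begin{remark}
Statement (2) has no index or doubling assumption. Besides the cases of Bourgain and Ryou, separation results were known for spaces of exponential type, through Blei's theory of combinatorial dimension \cite{Blei}. We do not determine all Young functions which have exact sets. For $\psi(u)=\exp\sqrt{\log u}$, for example, we obtain only (2).
\end{remark}

We replace $\{1,\dots,N\}$ by the points of a randomly shifted random lattice of covolume $1$ in a ball of $\R^n$. The radius is $1.38$ times that of the ball of volume $1$, and the construction works because
$$
e/2<1.38<\sqrt2 .
$$
By the first inequality, these frequencies carry a fixed part of the energy of a function with exponentially small support. By the second, few of them lie in any subspace of dimension at most $cn$. We show that random selection from sets with the second property loses no logarithm (Theorem \ref{selection}).

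\begin{remark}
Several ideas are borrowed. The decomposition in Theorem \ref{selection} is modeled on Talagrand's \cite{Talagrand}, as used in \cite{Ryou,Burstein}. The greedy descent in Lemma \ref{fine}, with one potential for all scales, is due to Burstein, Iosevich and Krause \cite{BIK}. Their union bound pays $\log N$ for each step, and our task is to remove that cost. To do so we use random rounding, as in Maurey's empirical method, and containers determined by small sets, in the spirit of \cite{BMS,ST}. In Lemma \ref{geometry}, the separate treatment of boundary and interior maxima follows Shapira and Weiss \cite{SW} and Regev and Stephens-Davidowitz \cite{RS}. The trace of the Hessian is used as in \cite{ERS}.
\end{remark}

\section{Results}
We begin with the construction of the ambient sets, and then prove the selection theorem. The main result follows by joining finite blocks. The last two subsections treat general Young functions and sharpness. We write $\Pr$ and $\E$ for auxiliary randomness. The positive constants $c$ and $C$ may change at each occurrence.

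\subsection{Sparse Sets of Lattice Points}
Call a finite set of nonzero, pairwise nonparallel vectors in a Euclidean space \emph{admissible} if each linearly independent subset spans a parallelepiped of volume at least $1$.

\begin{lemma}\label{geometry}
If $X$ is admissible and $|x|^2\le1.95$ for all $x\in X$, then $|X|\le C\operatorname{rank}X$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $\rho=1.96$ and $\omega(t)=(\rho-t)_+^q$, where $q\ge101$ is an absolute constant chosen below. Put $\mathcal F(X)=\sum_{x\in X}\omega(|x|^2)$. It suffices to prove $\mathcal F(X)\le Cr$ for every admissible $X$ of rank $r$. We use induction on $|X|$.

Vectors with $|x|^2\ge\rho$ can be deleted. Any two of the others make an angle of at least $\pi/6$, so a subspace of bounded dimension contains boundedly many of them. This settles $r\le100$.

Let $r>100$. The inner products on $\operatorname{span}X$ for which $X$ is admissible and all $|x|^2\le\rho$ form a compact set. Choose one which maximizes $\mathcal F(X)$. By induction we may assume that all $|x|^2<\rho$.

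\emph{Case 1: some nonempty independent subset with fewer than $r$ elements has volume $1$.} Let $W$ be its span. Project $X\setminus W$ onto $W^\perp$, and put two vectors in the same class if their projections are parallel. Choose a shortest projection from each class. The chosen vectors form an admissible set $X'$, as one sees by adjoining the given basis of $W$.

Fix a class, with chosen vector $y$, and let $e=y/|y|$. Its members are $x=c_xe+w_x$, where $w_x\in W$ and $|c_x|\ge|y|\ge1$. Thus $|w_x|^2\le0.96$. Expanding the wedge product shows that $k$ members span a volume of at most $(k\sqrt2+1)\,0.96^{(k-1)/2}$. So the class has bounded rank, and its size is at most an absolute constant $M$.

Put $\eta=10^{-4}$. If a member $x$ has $|x|^2<|y|^2+\eta$, it is the only member. Indeed, another member $x'$ would give
$$
|x\wedge x'|\le|c_x||w_{x'}|+|w_x||x'|\le\frac{(|y|^2+\eta)+(\rho-|y|^2)}2+\sqrt{2\eta}<1 .
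$$
If there is no such member, each has $\omega(|x|^2)\le(1-\eta)^q\omega(|y|^2)$. Choose $q$ with $M(1-\eta)^q\le1$. In both cases the class contributes at most $\omega(|y|^2)$. Hence $\mathcal F(X)\le\mathcal F(X\cap W)+\mathcal F(X')$. The two ranks add up to $r$, and induction applies.

\emph{Case 2: there is no such subset.} We show that this is impossible. Choose $v_1,\dots,v_r\in X$ in turn, with $v_i$ as close as possible to $W_{i-1}=\operatorname{span}(v_1,\dots,v_{i-1})$ among the vectors outside $W_{i-1}$. Let $d_i$ be that distance, and use coordinates in the associated Gram--Schmidt basis. Then, for $x\in X$,
\begin{equation}\label{closest}
d_i^2\le\sum_{j\ge i}x_j^2\qquad\text{whenever }x_i\ne0 .
\end{equation}

Linear maps of determinant $1$ near the identity preserve all the constraints. So the function $t\mapsto\sum_x\omega(\sum_ie^{t_i}x_i^2)$ has a local maximum at $0$ on the hyperplane $\sum t_i=0$. Put $\mu_x=-\omega'(|x|^2)>0$. The first order condition says that $\theta=\sum_x\mu_xx_i^2$ does not depend on $i$. The trace of the Hessian on the hyperplane is nonpositive, which means that
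$$
\sum_x\omega''(|x|^2)\Big(\sum_ix_i^4-\frac{|x|^4}r\Big)\le\theta(r-1).
$$
Each bracket is nonnegative, and $\omega''(|x|^2)\ge(q-1)\mu_x$ since $|x|\ge1$. Also $\sum\mu_x|x|^4\le\rho\theta r$. Therefore $\sum_x\mu_x\sum_ix_i^4\le\rho\theta+\theta r/(q-1)$. By \eqref{closest},
$$
\theta\sum_id_i^2\le\sum_x\mu_x\sum_{i\le j}x_i^2x_j^2
=\frac12\sum_x\mu_x\Big(|x|^4+\sum_ix_i^4\Big)
\le\frac{\theta r}2\Big(\rho+\frac\rho r+\frac1{q-1}\Big)<\theta r .
$$
The inequality of arithmetic and geometric means gives $d_1\cdots d_r<1$, contrary to admissibility.
\end{proof}

\begin{definition}
Let $\kappa$ be a positive integer. A finite set $S\subset\Z^d$ is \emph{$\kappa$-sparse} if every linear subspace of $\R^d$ of dimension $k\le\kappa^{-1}\log|S|$ contains at most $\kappa k$ points of $S$.
\end{definition}

\begin{proposition}\label{ambient}
Let $\mu_n=0.99^n$. There are absolute constants $\kappa$ and $c$ such that, for all large $n$, there are a $\kappa$-sparse set $S_n\subset\Z^{n+1}$ and a function $g$ on $\T^{n+1}$ with
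$$
c/\mu_n\le|S_n|\le2^n,\qquad|g|\le1,\qquad P(g\ne0)\le\mu_n,\qquad\sum_{\gamma\in S_n}|\wh g(\gamma)|^2\ge c\mu_n .
$$
\end{proposition}

\begin{proof}
Write $\mu=\mu_n$. Let $V_k$ be the volume of the unit ball of $\R^k$, and let $r_n=V_n^{-1/n}\sim\sqrt{n/(2\pi e)}$. Let $L\subset\R^n$ be a Haar random lattice of covolume $1$. We use the mean value theorem of Siegel and Rogers \cite{Siegel,Rogers}: for $k<n$ and Borel $G\ge0$ on $(\R^n)^k$, the sum of $G$ over the linearly independent $k$-tuples in $L$ has mean $\int G$.

Let $\xi$ be uniform in $\R^n/L$. Passing to $x_1,x_2-x_1,\dots,x_k-x_1$ gives the same formula for the affinely independent $k$-tuples in $L+\xi$. Put
$$
X=\{x\in L+\xi:|x|\le1.38\,r_n\}.
$$
Almost surely, the points of $X$ are nonzero and pairwise nonparallel. Each assertion below holds with probability $1-o(1)$. To start, $|X|\le2^n$, because $\E|X|=1.38^n$.

\emph{Sparseness.} Let $\Delta$ be the volume spanned by $k$ independent uniform points of the unit ball. The distance from one point to the span of the earlier ones is at least the length of its projection onto a subspace of dimension $n-k+1$ orthogonal to that span. Conditioning successively, we get $\E\Delta^{-(n-k)}\le A^k$, where
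$$
A=\frac{V_{k-1}}{V_n}\int_{y\in\R^{n-k+1},\,|y|\le1}|y|^{-(n-k)}\,dy\le\frac{nV_{k-1}V_{n-k+1}}{V_n}\le ne^{nH(t)/2}.
$$
Here $t=(k-1)/n$ and $H(t)=-t\log t-(1-t)\log(1-t)$. The last inequality holds because the unit ball contains a product of balls of radii $\sqrt t$ and $\sqrt{1-t}$.

Let $\beta=0.99/1.38$. The expected number of independent $k$-tuples in $X$ of volume less than $(0.99r_n)^k$ is
$$
1.38^{nk}\Pr(\Delta<\beta^k)\le(0.99^n\beta^{-k}A)^k\le0.995^{nk}
$$
for $k\le c_0n$, if $c_0$ is a small absolute constant. So there are no such tuples with $k\le c_0n$. Since $\beta^{-2}<1.95$, Lemma \ref{geometry}, applied after rescaling, shows that a subspace of dimension $k\le c_0n$ contains at most $Ck$ points of $X$.

\emph{Concentration.} Let $B$ be the ball about $0$ of radius $r=0.99r_n$, which has volume $\mu$. Fix a nonzero real $\phi\in C_c^\infty(-\infty,0)$ with $\int\phi'^2\le10^{-3}\int\phi^2$ and $|\phi(t)|\le e^{t/2}$. Define
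$$
h(x)=e^{-t/2}\phi(t),\qquad t=n\log(|x|/r).
$$
Then $|h|\le\mathbf 1_B$. In the variable $t$, Lebesgue measure becomes $\mu e^t\,dt$. Thus $\int h^2=\mu\int\phi^2$, and
$$
\int|\nabla h|^2=(1+o(1))\frac{n^2}{r^2}\,\mu\int(\phi'-\phi/2)^2\le(1.004+o(1))\frac{n^2}{4r^2}\int h^2 .
$$
We have $n/(4\pi r)\sim(e/1.98)r_n$. By Plancherel's theorem, $\int|\zeta|^2|\wh h(\zeta)|^2\,d\zeta\le(1.376\,r_n)^2\int h^2$ for large $n$. By Markov's inequality, the function $G(\zeta)=|\wh h(\zeta)|^2\mathbf 1_{|\zeta|\le1.38r_n}$ has $\int G\ge c\mu$. The sum $\sum_{x\in X}|\wh h(x)|^2$ has mean $\int G$ and variance $\int G^2\le\mu^2\int G$. Hence it is at least $c\mu$.

Let $L^*$ be the dual lattice. On $\R^n/L^*$, the function
$$
g_0(x)=\sum_{y\in L^*}h(x+y)e^{-2\pi i\xi\cdot(x+y)}
$$
has Fourier coefficient $\wh h(v+\xi)$ at $v\in L$. Let $\nu(x)=|B\cap(x+L^*)|$, so that $|g_0|\le\nu$ and $\int\nu=\mu$. As $L^*$ has the same law as $L$,
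$$
\E\int\nu(\nu-1)=\E\sum_{y\in L^*\setminus\{0\}}\operatorname{vol}(B\cap(B+y))=\mu^2 .
$$
So $g_1=g_0\mathbf 1_{\nu=1}$ satisfies $\|g_0-g_1\|_2^2\le\mu^{3/2}$.

Finally, identify $L$ with $\Z^n$ and $\R^n/L^*$ with $\T^n$. Take $S_n=\{(v,1):v+\xi\in X\}$ and $g(x,x')=g_1(x)e^{2\pi ix'}$. The linear map $(v,t)\mapsto v+t\xi$ takes $S_n$ bijectively onto $X$, so $S_n$ is $\kappa$-sparse for an absolute $\kappa$. The lower bound on $|S_n|$ follows from $|\wh g|\le\mu$.
\end{proof}

\subsection{Random Selection from Sparse Sets}
In this subsection $S$ is $\kappa$-sparse, $N=|S|$ is large in terms of $\kappa$, and constants may depend on $\kappa$. Set
$$
S'=S\cup(-S),\qquad \ell=\lfloor\kappa^{-1}\log N\rfloor,\qquad s=4\kappa .
$$
For finite $U\subset\Z^d$ and $b\in S'$, let $\deg_U(b)$ be the number of $u\in U$ with $b+u\in S'$. Let $D(U)=\{b\in S':\deg_U(b)\ge s\}$.

\begin{lemma}\label{counting}
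\begin{enumerate}
\item[(a)] If $U$ has rank at most $k$, where $1\le k\le\ell/3$, then $|D(U)|\le sk$.
\item[(b)] For every $U$, we have $|D(U)|\le s^2|U|^s$.
\item[(c)] If $a,v\ge0$ are finitely supported and $a$ is supported on $S'$, then
$$
\sum_{\gamma\in S'}(a*v)(\gamma)\le C\|a\|_1\big(\|v\|_\infty+\|v\|_1/\ell\big)+C\|a\|_2\|v\|_1 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Each point of $D(U)$ lies in a coset of $\operatorname{span}U$ which has at least $s$ points of $S'$. There are at most $k$ such cosets. Otherwise, a subspace of dimension at most $2k+1\le\ell$ would contain $s(k+1)>2\kappa(2k+1)$ points of $S'$. So $D(U)$ has rank at most $2k$, which gives (a). Applying (a) to the $s$-element subsets of $U$ gives (b).

For (c), integration over level sets reduces us to $v=\mathbf 1_U$. Let $t\ge48s(1+|U|/\ell)$. Form $U'$ by keeping each point of $U$ independently with probability $4s/t$. By Chebyshev's inequality, a point with $\deg_U(b)\ge t$ lies in $D(U')$ with probability at least $3/4$. So some $U'$ with $|U'|\le16s|U|/t\le\ell/3$ has at least half of these points in $D(U')$. By (a), there are at most $C|U|/t$ of them. It follows that the degrees above $48s(1+|U|/\ell)$ have $\ell^2$ norm at most $C|U|$. The left side of (c) equals $\sum_ba(b)\deg_U(b)$, and the Cauchy--Schwarz inequality finishes the proof.
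\end{proof}

For $F\subset S'$, define the \emph{container}
$$
Y(F)=D(-F-F)\cup\big(S'\cap(F+F+F)\big).
$$
It increases with $F$. By Lemma \ref{counting} and sparseness,
\begin{equation}\label{Ysize}
|Y(F)|\le C|F|^{2s},\qquad\text{and}\qquad|Y(F)|\le C|F|\quad\text{if }|F|\le\ell/3 .
\end{equation}
The next lemma places a fixed part of the Fourier coefficients of $g$, up to a bounded error, in containers which are cheap to describe.

\begin{lemma}\label{coarse}
Let $I\subset S$ and $\|g\|_{4/3}\le1$. There are sets $F_1\subset F_2\subset\cdots\subset S'$ such that $\sum_j4^{-j}|F_j|\le C/\log N$ and
$$
\sum_{\gamma\in I}|\wh g(\gamma)|^2\le C+8\sum_{j\ge1}4^{-j}\big|\{\gamma\in I\cap Y(F_j):|\wh g(\gamma)|>2^{-j}\}\big| .
$$
\end{lemma}

\begin{proof}
We need not make the sets nested, since we can replace $F_j$ by $F_1\cup\dots\cup F_j$ afterwards.

\emph{Step 1: a part which is bounded in $L^4$.} Let $t_\gamma=|\wh g(\gamma)|\le1$. Start with $Q=0$, and inspect the points of $I$ in decreasing order of $t_\gamma$. If $\wh{Q^3}(\gamma)\le t_\gamma$, accept $\gamma$ and add $t_\gamma(\chi_\gamma+\chi_{-\gamma})$ to $Q$. Otherwise reject $\gamma$. Let $R$ be the accepted set, and let $A^2=\sum_Rt_\gamma^2$.

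At all times $\wh Q\ge0$ and $\|Q\|_2\le2A$. By Taylor's formula, accepting $\gamma$ increases $\int Q^4$ by at most $(8+96A^2)t_\gamma^2$. For the final $Q$, H\"older's inequality and comparison of coefficients give
$$
A^2\le\Big\|\sum_{\gamma\in R}\wh g(\gamma)\chi_\gamma\Big\|_4\le\|Q\|_4\le(8A^2+96A^4)^{1/4}.
$$
So $A\le4$, and only the rejected points remain to be counted. Put $a=\wh Q$ and $w=a*a$. Then $\|a\|_2\le C$ and $\|w\|_2\le C$.

\emph{Step 2: exceptional points.} Fix $j\ge1$. Write $\lambda=2^{-j}$ and $a_j=a\mathbf 1_{a>\lambda}$. With a large constant $C_1$ to be chosen, set
$$
\tau=\tau_j=\begin{cases}\min(1,\lambda\sqrt{\ell\lambda}),&\lambda>C_1/\ell,\\ C_1/\ell,&\lambda\le C_1/\ell.\end{cases}
$$
Then $\tau\ge\max(\lambda,1/\ell)$ and $\sum_j2^{-j}/\tau_j\le C$.

Let $v=w\mathbf 1_{w>\tau}$, so that $\|v\|_\infty\le C$ and $\|v\|_1\le C/\tau$. Call $\gamma\in S$ exceptional at level $j$ if $(a_j*v)(\gamma)>\lambda/6$. By Lemma \ref{counting}(c), the number $e_j$ of such points satisfies $\lambda^2e_j\le C\lambda\|a_j\|_1+C\lambda/\tau$. Since $\sum_j2^{-j}\|a_j\|_1\le2\|a\|_2^2$, we obtain $\sum_j4^{-j}e_j\le C$.

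Let $X_j$ be the set of rejected points with $\lambda<t_\gamma\le2\lambda$ which are not exceptional at level $j$. We have shown that
\begin{equation}\label{reduce}
\sum_{\gamma\in I}t_\gamma^2\le C+4\sum_j4^{-j}|X_j| .
\end{equation}

\emph{Step 3: sampling.} For $x$ in the support of $a_j$, put $p_x=\tau(a(x)/\lambda)^{3/2}$. Then
$$
\sum_xp_x=\tau\lambda^{-2}\sigma_j,\qquad\text{where }\sigma_j=2^{-j/2}\sum_xa_j(x)^{3/2}\text{ and }\sum_j\sigma_j\le C\|a\|_2^2 .
$$
We claim that there is $F\subset S'$ with
\begin{equation}\label{half}
|F|\le C\tau\lambda^{-2}\sigma_j,\qquad|X_j\cap Y(F)|\ge|X_j|/2,
\end{equation}
where $C$ does not depend on $C_1$.

Fix $\gamma\in X_j$. Give each triple $(y,z,z')$ with $y+z+z'=\gamma$ the weight $a_j(y)a_j(z)a_j(z')/\lambda$. The total weight exceeds $1$, because $\gamma$ was rejected. Discard the triples having an entry $x$ with $w(\gamma-x)>\tau$. This removes weight at most $1/2$. Of the remaining triples of positive weight, keep those with $a(y)\le\min(a(z),a(z'))$. The kept triples have three properties:
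\begin{itemize}
\item their total weight is at least $1/6$;
\item those with a given entry $x$ in a given position have total weight at most $\tau a(x)/\lambda\le p_x$;
\item each has weight at most $(a(z)a(z'))^{3/2}/\lambda\le p_zp_{z'}$, since $\tau\ge\lambda$.
\end{itemize}

Put into $F$ every $x$ with $p_x\ge1/(12s)$. If some kept triple has $p_y\ge1/(12s)$, then $\gamma\in F+F+F$. Suppose that none does. Then, after any $s$ values of $y$ are forbidden, the allowed triples still have total weight $M\ge1/12$.

Enlarge $F$ in independent rounds, the same for all $\gamma$. In each round take independent Poisson variables $n_x,n'_x$ of mean $p_x$, and add the points with $n_x+n'_x>0$. Let $\Sigma$ be the sum, over the allowed triples, of the weight times $n_zn'_{z'}/(p_zp_{z'})$. Then $\E\Sigma=M$. In $\E\Sigma^2-M^2$ there are three terms, from pairs of triples sharing $z$, sharing $z'$, and sharing both. By the last two properties, each term is at most $M$. Hence
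$$
\Pr(\Sigma>0)\ge\frac M{M+3}\ge\frac1{37}.
$$
So, until $s$ values have been found, each round finds a new $y\in S'$ with $\gamma-y\in F+F$ with conditional probability at least $1/37$. After $C$ rounds, $\Pr(\gamma\in Y(F))\ge3/4$ for every $\gamma\in X_j$. Also $\E|F|\le C\sum p_x$. Two applications of Markov's inequality prove \eqref{half}.

\emph{Step 4: summation.} If $\lambda>C_1/\ell$, then $|F|\le C\ell(\ell\lambda)^{-1/2}\le\ell/3$, once $C_1$ is large. By \eqref{Ysize} and \eqref{half}, $4^{-j}|X_j|\le C\sigma_j$. These levels contribute at most $C$ to \eqref{reduce}, and we put $F_j=\emptyset$. If $\lambda\le C_1/\ell$, we put $F_j=F$. Then $4^{-j}|F_j|\le C\sigma_j/\ell$, and the lemma follows from \eqref{reduce} and \eqref{half}.
\end{proof}

Inside the containers, the level sets of $\wh g$ can be approximated from a very small family of sets.

\begin{lemma}\label{fine}
Let $\eps=1/(20s)$. To each $j\ge1$ and $F\subset S'$ with $|F|\le4^j$, one can attach a family $\mathcal T(j,F)$ of at most $\exp(C4^{(1-\eps/2)j})$ subsets of $S$ with the following property. Suppose that $\|g\|_{4/3}\le1$, that $F_1\subset F_2\subset\cdots$, and that $|F_j|\le4^j$. Then there are $T_j\in\mathcal T(j,F_j)$ and sets $Z_j$ such that $\sum_j4^{-j}|Z_j|\le C$ and
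$$
\{\gamma\in S\cap Y(F_j):|\wh g(\gamma)|>2^{-j}\}\subset T_j\cup Z_j,\qquad
T_j\subset\{\gamma\in S:|\wh g(\gamma)|>2^{-j-2}\}\cup Z_j .
$$
\end{lemma}

\begin{proof}
Write $Y_j=S\cap Y(F_j)$.

\emph{Step 1: greedy descent.} Let $J(r)=\frac14\|r\|_4^4-\operatorname{Re}\int r\overline g$. Then $J\ge-3/4$, and $J(r)\le0$ implies $\|r\|_4\le4^{1/3}$. Start with $r=0$. At stage $j$, let $\theta=2^{-j-3}$, and repeat the following step as long as possible. If $g-|r|^2r$ has a coefficient of modulus greater than $\theta$ at some $\gamma\in Y_j$, with phase $\zeta$, add $(\theta/12)\zeta\chi_\gamma$ to $r$.

The derivative of $J$ in the direction $\zeta\chi_\gamma$ is less than $-\theta$ at the start of the step. The second derivative is at most $12$ along it. So each step lowers $J$ by at least $\theta^2/24$. If stage $j$ has $k_j$ steps, then $\sum_j4^{-j}k_j\le C$. Let $r_j$ be the polynomial at the end of stage $j$, and let $R_j\subset Y_j$ be its spectrum. Since $|R_j|\le k_1+\dots+k_j$,
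\begin{equation}\label{greedy}
\|r_j\|_4\le2,\qquad\sum_j4^{-j}|R_j|\le C,\qquad\big|\wh g-\wh{|r_j|^2r_j}\big|\le2^{-j-3}\ \text{ on }Y_j .
\end{equation}

Fix $j$, and write $m=4^j$ and $\eta=m^{-\eps}$. For bounded $j$ we take $T_j=\emptyset$ and $Z_j=Y_j$. So assume that $j$ is large.

\emph{Step 2: popular differences.} Let $B=R_j\cup(-R_j)$, so that $|B|\le Cm$. Let $U$ be the set of $u$ such that $b+u\in S'$ for at least $\eta^7m$ points $b\in B$. For any $k$-element subset $U'\subset U$, Lemma \ref{counting}(b) gives
$$
k\eta^7m\le\sum_{b\in B}\deg_{U'}(b)\le s|B|+s^2k^{s+1}.
$$
For $k\le\lceil\eta^{-8}\rceil$, the last term is at most $C\sqrt m$. Thus $k=\lceil\eta^{-8}\rceil$ is impossible, and $|U|<\lceil\eta^{-8}\rceil$. Taking $U'=U$, we see that $Z=S\cap(B+U)$ has at most $s|B|+C\sqrt m$ points.

\emph{Step 3: rounding.} We have $\wh{|r_j|^2r_j}=b_1*b_2*b_3$, where $b_1=b_2=\wh{r_j}$ and $b_3=\wh{\overline{r_j}}$. Let $h=2^{-j}/\eta$. Round the real and imaginary parts of all entries of the three sequences to adjacent multiples of $h$, independently and without bias. Call the results $b_1',b_2',b_3'$. Each entry has variance at most $h^2$, and $mh^2=\eta^{-2}$. The expected number of nonzero entries of $b_i'$ is at most $2\|b_i\|_1/h\le C\eta m$.

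If $v$ is independent of $b'_i$, then
$$
\E\|v*b_i'\|_2^2\le\E\|v*b_i\|_2^2+C\eta^{-2}\,\E\|v\|_2^2 .
$$
Also $\|b_i*b_{i'}\|_2=\|r_j\|_4^2\le4$. Replacing one factor at a time, we write $b_1'*b_2'*b_3'-b_1*b_2*b_3$ as a sum of three terms $v*(b_i'-b_i)$. In each of them $v$ is independent of $b_i'$, and $\E\|v\|_2^2\le C\eta^{-4}$. If $b\in B$ and $b+u\in S\setminus Z$, then $u\notin U$. Therefore
$$
\E\sum_{\gamma\in S\setminus Z}|v*(b_i'-b_i)(\gamma)|^2\le h^2\eta^7m\,\E\|v\|_2^2\le C\eta .
$$
By Markov's inequality there is an outcome in which each $b_i'$ has at most $C\eta m$ nonzero entries, and the two triple convolutions differ by more than $2^{-j-3}$ at no more than $C\eta m$ points of $S\setminus Z$. Let $Z_j$ consist of $Z$ and these points, and put
$$
T_j=\{\gamma\in Y_j:|b_1'*b_2'*b_3'(\gamma)|>2^{-j-1}\}.
$$
Both inclusions follow from \eqref{greedy}. So does the bound on $\sum4^{-j}|Z_j|$, since $|Z_j|\le C|R_j|+C\eta m$.

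It remains to count the possible sets $T_j$, given $j$ and $F_j$. By \eqref{Ysize}, each nonzero entry of $b_i'$ has at most $Cm^{2s}$ possible positions and $Cm$ possible values. So there are at most $\exp(C\eta m\log m)\le\exp(Cm^{1-\eps/2})$ possibilities. They form $\mathcal T(j,F_j)$.
\end{proof}

\begin{theorem}\label{selection}
For each $\kappa$ there is $K$ such that the following holds. Let $S$ be $\kappa$-sparse with $|S|\ge K$, and let $0<\delta\le1$. Form $I$ by keeping each point of $S$ independently with probability $\delta$. With probability at least $9/10$, every unit $I$-polynomial $f$ can be written as
\begin{equation}\label{split}
f=f_1+f_2,\qquad\|f_1\|_4\le K,\qquad\|f_2\|_2\le K\sqrt\delta,
\end{equation}
where $f_2$ is an $S$-polynomial.
\end{theorem}

\begin{proof}
For $T\subset S$ we have $\E e^{|I\cap T|}\le e^{2\delta|T|}$, so $\Pr(|I\cap T|>2\delta|T|+x)\le e^{-x}$. There are at most $(2N)^k$ sets $F\subset S'$ of size $k$. A union bound shows that, with probability at least $9/10$,
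$$
|I\cap T|\le2\delta|T|+|F|\log(4N)+C4^{(1-\eps/2)j}
$$
for all $j$, all $F$ with $|F|\le4^j$, and all $T\in\mathcal T(j,F)$. Fix such an $I$.

Let $\|g\|_{4/3}\le1$. Take $F_j$ from Lemma \ref{coarse}. As $N$ is large, $|F_j|\le4^j$, and we may take $T_j,Z_j$ from Lemma \ref{fine}. Then
$$
\sum_{\gamma\in I}|\wh g(\gamma)|^2\le C+8\sum_j4^{-j}\big(|I\cap T_j|+|Z_j|\big)\le C+16\delta\sum_j4^{-j}|T_j|\le C+C\delta\sum_{\gamma\in S}|\wh g(\gamma)|^2 .
$$
By homogeneity, for every unit $I$-polynomial $f$ and every $g\in L^{4/3}$,
$$
\Big|\int g\overline f\Big|\le K\|g\|_{4/3}+K\sqrt\delta\Big(\sum_{\gamma\in S}|\wh g(\gamma)|^2\Big)^{1/2}.
$$
By the Hahn--Banach theorem, this functional of $g$ is a sum of two functionals, each bounded by one of the terms on the right. They are given by $f_1$ and $f_2$.
\end{proof}

\subsection{Main Result}
We first combine the preceding subsections to obtain finite blocks.

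\begin{lemma}\label{block}
Let $n$ be large and $\sqrt{\mu_n}\le\delta\le1$. Select $I\subset S_n$ at random with density $\delta$. With probability at least $3/4$, the conclusion of Theorem \ref{selection} holds, and some unit $I$-polynomial $f$ satisfies
\begin{equation}\label{spike}
P\big(|f|\ge c_1\sqrt{\delta/\mu_n}\big)\ge c_1\mu_n .
\end{equation}
The constants $K$ and $c_1>0$ are absolute.
\end{lemma}

\begin{proof}
Take $g$ from Proposition \ref{ambient}, and a set $A\supset\{g\ne0\}$ of measure $\mu_n$. The sum $\sum_I|\wh g(\gamma)|^2$ has mean $M\ge c\delta\mu_n$ and variance at most $\mu_n^2M$. So it is at least $M/2$ with probability $1-o(1)$. Let $f$ be the normalization of $\sum_I\wh g(\gamma)\chi_\gamma$. Then
$$
\int_A|f|\ge\Big|\int g\overline f\Big|\ge c\sqrt{\delta\mu_n},\qquad\int_A|f|^2\le2K^2(\sqrt{\mu_n}+\delta)\le4K^2\delta,
$$
where the second estimate uses \eqref{split}. The Paley--Zygmund inequality on $A$ gives \eqref{spike}.
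\end{proof}

If $\Phi(u)=u^2\psi(u)$ is superquadratic, then $K_\Phi(S)^2\le1+\psi(|S|)$, because a unit $S$-polynomial is bounded by $|S|$. If also $\Phi(u)=O(u^4)$, then \eqref{split} yields
\begin{equation}\label{blockbound}
K_\Phi(I)\le C(\Phi)\big(1+\sqrt{\delta\,\psi(|S|)}\big).
\end{equation}

\begin{remark}
Take $\Phi(u)=u^2\log^\alpha u$ and $N=|S_n|$. By \eqref{spike} and \eqref{blockbound}, the sets of Lemma \ref{block} have $K_\Phi(I)\asymp_\alpha1+\sqrt\delta\log^{\alpha/2}N$. So for the characters in $S_n$, the estimate of Theorem \ref{burstein} holds with no iterated logarithm up to density $\log^{-\alpha}N$, and that density is the threshold for random selection.
\end{remark}

The following standard device joins blocks into one set of integers.

\begin{lemma}\label{glue}
Let $E_k\subset\Z^{d_k}$ be a sequence of finite sets. Their disjoint union can be identified with a set $E\subset\Z$ as follows. On some probability space there are a uniform $x\in\T$, and mutually independent uniform $\theta_k\in\T^{d_k}$ and $z_k\in\{|z|=1\}$, such that
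$$
\Big|f(x)-\sum_kz_kh_k(\theta_k)\Big|\le\|f\|_2\qquad\text{almost surely, for each }f\in L^2_E .
$$
Here $h_k$ is the $E_k$-polynomial with the corresponding coefficients of $f$.
\end{lemma}

\begin{proof}
List the angular coordinates of $z_1,\theta_1,z_2,\theta_2,\dots$ as $y_1,y_2,\ldots\in\T$. Choose integers $0\le m_1<m_2<\cdots$. Let $y_l$ have the first $m_{l+1}-m_l$ binary digits of $2^{m_l}x$, followed by new independent digits. Then the $y_l$ are independent and uniform. A point of $E_k$ gives a character $z_k\chi_\gamma(\theta_k)=\exp(2\pi i\sum v_ly_l)$, which we identify with the integer $\sum v_l2^{m_l}$. If the gaps $m_{l+1}-m_l$ are large enough, these integers are distinct, and the uniform distances between corresponding characters have sum at most $1$.
\end{proof}

We write $f^*$ for the decreasing rearrangement of $|f|$ on $(0,1)$.

\begin{theorem}\label{main}
Let $\Phi$ be a Young function of logarithmic type. There is a $\Lambda(\Phi)$-set $E\subset\Z$ with the following property. For every $G\in L^\Phi(\T)$, some $f\in L^2_E$ satisfies $f^*(t)\ge G^*(t)$ for all sufficiently small $t>0$.

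Consequently, $L^\Phi$ is the smallest rearrangement invariant space containing $L^2_E$, and $E$ is an exact $\Lambda(\Phi)$-set.
\end{theorem}

\begin{remark}
For $\Phi(u)=u^2\log^\alpha u$, the inclusion $L^2_E\subset L^2(\log L)^\beta$ holds if and only if $\beta\le\alpha$. No unbounded factor can be gained in $\Phi$, however slowly it grows. In particular, $E$ is not a $\Lambda(p)$-set for any $p>2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Constants may depend on $\Phi$. Put $\varphi=1+\psi$. Then $\varphi(u^2)\le C\varphi(u)$ for all $u>0$, and so
\begin{equation}\label{regular}
\varphi(tu)\le C\varphi(t)\varphi(u),\qquad\varphi(u)\le C\log^C(2+u).
\end{equation}
For large $n$, put $\delta_n=1/\varphi(2^n)$, which is at least $\sqrt{\mu_n}$. Lemma \ref{block} gives $E_n\subset S_n$, and $K_\Phi(E_n)\le C$ by \eqref{blockbound}. Let $E$ be obtained from these blocks by Lemma \ref{glue}.

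\emph{The upper bound.} It suffices to bound $\E\Phi(|Z|)$ for $Z=\sum a_nz_nf_n(\theta_n)$, where the $f_n$ are unit $E_n$-polynomials, $a_n\ge0$ and $\sum a_n^2\le1$. Let $\sigma^2=\sum a_n^2|f_n|^2$. By \eqref{regular},
$$
\Phi(|Z|)\le C\sigma^2\varphi(\sigma)\big(1+|Z/\sigma|^4\big).
$$
Khintchine's inequality in the variables $z_n$ gives $\E\Phi(|Z|)\le C\E\sigma^2\varphi(\sigma)$. The indices with $|f_n|\ge\sigma/2$ account for at least three quarters of $\sigma^2$. Hence
$$
\E\sigma^2\varphi(\sigma)\le\frac43\sum_na_n^2\int|f_n|^2\varphi(2|f_n|)\le C,
$$
by \eqref{regular} and $\|f_n\|_\Phi\le C$. So $E$ is a $\Lambda(\Phi)$-set.

\emph{The lower bound.} We may assume that $G$ is unbounded. Where $G^*(t)\ge t^{-1/4}$, we have $\varphi(1/t)\le C\varphi(G^*(t))$. Elsewhere, $G^*(t)^2\le t^{-1/2}$. Thus
\begin{equation}\label{lorentz}
\int_0^1G^*(t)^2\varphi(1/t)\,dt<\infty .
\end{equation}
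Let $f_n$ be the unit $E_n$-polynomial in \eqref{spike}. Set
$$
t_n=c_1\mu_n/2,\qquad u_n=G^*(t_{n+1}),\qquad a_n=2u_nc_1^{-1}\sqrt{\mu_n/\delta_n}.
$$
Then $a_n^2$ is at most a constant times the part of \eqref{lorentz} over $(t_{n+2},t_{n+1})$. So $\sum a_n^2<\infty$, and the polynomials $a_nf_n$ define a function $f\in L^2_E$.

The law of $Z=\sum a_nz_nf_n(\theta_n)$ is unchanged when $z_n$ is replaced by $-z_n$. Therefore
$$
\Pr(|Z|\ge2u_n)\ge\tfrac12P(|a_nf_n|\ge2u_n)\ge t_n .
$$
Since $u_n\to\infty$, Lemma \ref{glue} gives $P(|f|>u_n)\ge t_n$ for large $n$. For $t_{n+1}\le t<t_n$, it follows that $f^*(t)\ge u_n\ge G^*(t)$.

Thus any rearrangement invariant space which contains $L^2_E$ contains $G$. Applying this to $L^\Psi$ proves exactness.
\end{proof}

\subsection{General Young Functions}
We now drop the regularity assumption.

\begin{theorem}\label{general}
Let $\Phi$ be superquadratic, with $\Phi(u)\le e^{Cu^2}$ for large $u$. There is a $\Lambda(\Phi)$-set $E\subset\Z$ which is not a $\Lambda(\Psi)$-set for any Young function $\Psi$ essentially larger than $\Phi$.
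\end{theorem}

\begin{remark}
The growth condition is necessary. An infinite set contains a lacunary sequence, whose normalized sums converge in law to a Gaussian variable. So an infinite $\Lambda(\Phi)$-set can exist only if $L^\Phi$ contains a Gaussian.
\end{remark}

For rapidly growing $\Phi$ we use the following estimate, which is \cite[Lemma 2.1]{BIK} with the constant displayed in (2.21) there. Let $q>2$ with conjugate exponent $q'$, and let $1\le\lambda\le\log(eN)$. Let $I$ be a uniformly random subset of $\{1,\dots,N\}$ with exactly $\delta N\ge1$ elements. With probability at least $1-1/(4N)$,
\begin{equation}\label{bik}
\sum_{\gamma\in I}|\wh g(\gamma)|^2\le Cq\frac{\log(eN)}\lambda\|g\|_{q'}^2+C\delta e^\lambda\|g\|_2^2\qquad\text{for all }g\in L^2(\T),
\end{equation}
where $C$ is absolute.

\begin{proof}[Proof of Theorem \ref{general}]
Let $\Theta(u)=u^4$ if $\Phi(u)\le u^4$ for large $u$. Otherwise let $\Theta(u)=e^{u^2}-1$. In both cases $L^\Theta\subset L^\Phi$. We claim that, for all $t,M\ge2$, there is a finite set $I$ in some $\Z^d$ with $K_\Phi(I)\ge M$ and
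\begin{equation}\label{low}
\|f\mathbf 1_{|f|\le t}\|_\Theta\le C\qquad\text{for every unit $I$-polynomial }f,
\end{equation}
where $C$ is absolute.

In the first case, apply Lemma \ref{block} with $\delta=t^{-2}$. By \eqref{split},
$$
\|\min(|f|,t)\|_4\le\|f_1\|_4+(t\|f_2\|_2)^{1/2}\le C .
$$
As $n\to\infty$, \eqref{spike} forces $K_\Phi(I)\to\infty$, because $\psi$ is unbounded.

In the second case, take a large $u$ with $\Phi(u)>u^4$. Put $N=\lceil(2Mu)^3\rceil$, $|I|=\lceil N^{2/3}\rceil$ and $\lambda=\frac16\log N$. Choose $I$ so that \eqref{bik} holds for all integers $3\le q\le t^2$. By duality, for each such $q$, a unit $I$-polynomial is $f_1+f_2$ with $\|f_1\|_q\le C\sqrt q$ and $\|f_2\|_2\le CN^{-1/12}$. If $u$ is large, then $\|\min(|f|,t)\|_q\le C\sqrt q$. For $q>t^2$ this is trivial, so \eqref{low} holds. The unit polynomial $f=|I|^{-1/2}\sum_I\chi_\gamma$ has modulus at least $Mu$ for $|x|\le1/(6N)$. Hence $\int\Phi(|f|/M)\ge u^4/(3N)>1$, and the claim is proved.

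Choose $K_0\ge1+\|1\|_\Phi$ so large that \eqref{low} implies $\|f\mathbf 1_{|f|\le t}\|_\Phi\le K_0$. Deleting one point preserves \eqref{low}, and lowers $K_\Phi$ by at most $K_0$. We can therefore choose, inductively, numbers $t_k\to\infty$ and finite sets $E_k$ satisfying \eqref{low} with $t=t_k$, such that
$$
2K_0\le K_\Phi(E_k)\le3K_0,\qquad t_k^2\ge2^k\Phi(B_k),\qquad\text{where }B_k=\sum_{i<k}|E_i|^{1/2}.
$$
Join them by Lemma \ref{glue} to form $E$.

Consider a finite sum $\sum a_kz_kf_k(\theta_k)$, with $f_k$ a unit $E_k$-polynomial, $a_k\ge0$ and $\sum a_k^2\le1$. Split each $f_k$ at height $t_k$. The lower parts give a sum of independent symmetric variables. It is bounded in $L^\Theta$, by the usual inequalities for fourth moments and for subgaussian variables. Let $Z$ be the sum of the upper parts. Where $k$ is the last index with $|f_k|>t_k$, we have $|Z|\le a_k|f_k|+B_k$. We use convexity, the bound $\Phi(au)\le a^2\Phi(u)$ for $a\le1$, and $P(|f_k|>t_k)\le t_k^{-2}$. They give
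$$
\E\Phi\Big(\frac{|Z|}{6K_0}\Big)\le\frac12\sum_ka_k^2\int\Phi\Big(\frac{|f_k|}{3K_0}\Big)+\frac12\sum_kt_k^{-2}\Phi(B_k)\le1 .
$$
So $E$ is a $\Lambda(\Phi)$-set.

Suppose that $E$ is also a $\Lambda(\Psi)$-set, with $\Psi$ essentially larger than $\Phi$. Then $K_\Psi(E_k)\le K'$ for some $K'$ and all $k$. For large $k$, we have $\Phi(2u/K_0)\le\Psi(u/K')$ whenever $u>t_k$. Every unit $E_k$-polynomial then has $\|f\mathbf 1_{|f|>t_k}\|_\Phi\le K_0/2$. This gives $K_\Phi(E_k)\le3K_0/2$, a contradiction.
\end{proof}

\subsection{Sharpness Result}
The conclusion of Theorem \ref{general} cannot be strengthened to exactness.

\begin{theorem}\label{sharp}
There are superquadratic Young functions $\Phi\le\Psi\le u^2e^u$ such that $L^\Phi\ne L^\Psi$, but every $\Lambda(\Phi)$-set in $\Z$ is a $\Lambda(\Psi)$-set.
\end{theorem}

A \emph{$d$-cube} is a set of $2^d$ distinct integers $x+\sum_{i\in A}h_i$, $A\subset\{1,\dots,d\}$. We first show that, in a set with no $d$-cube, a peak of one polynomial forces a higher peak of another.

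\begin{lemma}\label{higher}
Let $0<\eps<1$ and $d\ge1$. The following holds for all $b\ge b(\eps,d)$. Suppose that $E\subset\Z$ contains no $d$-cube, and that a unit $E$-polynomial $f$ has $P(|f|\ge\eps b)\ge\eps b^{-2}$. Then some unit $E$-polynomial $h$ has $P(|h|\ge b/\eps)\ge e^{-b}$.
\end{lemma}

\begin{proof}
Let $L=\lceil32\eps^{-4}\rceil$, and let $\eta>0$ be small in terms of $\eps$. Write $f=f_1+f_2$, where $f_1$ consists of the terms with coefficients of modulus greater than $\eta/b$. Its spectrum $X$ has at most $b^2/\eta^2$ points.

The set $X$ has $o(b^6)$ additive quadruples, uniformly in $E$ and $f$. Otherwise, the Balog--Szemer\'edi--Gowers theorem \cite[Chapter 2]{TV} gives $X_0\subset X$ with $|X_0|\ge cb^2$ and $|X_0-X_0|\le C|X_0|$. By the pigeonhole principle, we can then choose $h_1,\dots,h_d$ so that the sets $X_i=X_{i-1}\cap(X_{i-1}-h_i)$ have size at least $c_i|X_0|$, and $h_i$ is not a combination of the earlier ones with coefficients $0,\pm1$. This produces a $d$-cube.

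For fixed $M$, the part of $f_1$ with coefficients of modulus at most $M/b$ therefore has fourth moment $o(b^2)$. The other part is bounded by $b/M$, so its fourth moment is at most $b^2/M^2$. Hence $\|f_1\|_4^4=o(b^2)$, and $P(|f_1|\ge\eps b/2)=o(b^{-2})$. After multiplying $f$ by a fourth root of unity, we have $\operatorname{Re}f_2\ge\eps b/4$ on a set $A$ with $P(A)\ge\eps b^{-2}/8$.

The function $\varrho(y)=\int f_2(x+y)\overline{f_2(x)}\,dx$ satisfies $\int|\varrho|^2=\sum|\wh{f_2}|^4\le\eta^2/b^2$. So the mean of $|\varrho(y-y')|^2$ over $A^2$ is at most $8\eta^2/\eps$. For $y\in\T^L$, put $h_y=\sum_if_2(\cdot+y_i)$, and let $\Omega=\{y:\|h_y\|_2^2\le2L\}$. If $\eta$ is small, $\Omega$ contains at least half of $A^L$. Since $\Omega$ is invariant under diagonal translations,
$$
\int_\Omega P\{x:x+y_i\in A\text{ for all }i\}\,dy=P(\Omega\cap A^L)\ge P(A)^L/2 .
$$
Thus, for some $y\in\Omega$, we have $|h_y|\ge L\eps b/4$ on a set of measure at least $P(A)^L/2\ge e^{-b}$. Take $h=h_y/\|h_y\|_2$.
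\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $b_0=0$. Given $b_{j-1}$, put $\eps_j=4^{-j}e^{-b_{j-1}}$, and choose $b_j\ge b(\eps_j,j)$ with $b_j/j\ge b_{j-1}+j$. Let $\psi_0=e^{b_{j-1}}$ on $[b_{j-1},b_j)$. Let $\psi_1=j\psi_0$ on $[b_j/j,b_j)$, and $\psi_1=\psi_0$ elsewhere. Both functions are nondecreasing, unbounded, and at most $e^u$. Hence
$$
\Phi(u)=\int_0^u2v\psi_0(v)\,dv,\qquad\Psi(u)=\int_0^u2v\psi_1(v)\,dv
$$
are superquadratic Young functions with $\Phi\le\Psi\le u^2e^u$. At $u=2b_j/j$ we have $\Psi(u)\ge\frac34ju^2e^{b_{j-1}}$, whereas $\Phi(Ku)\le K^2u^2e^{b_{j-1}}$ for $j>2K$. So $L^\Phi\ne L^\Psi$.

Let $K_\Phi(E)\le K$, with $K\ge1$. The squares of the unit $E$-polynomials are uniformly integrable, so their $L^1$ norms are bounded below. If $E$ contains a $d$-cube, then $\chi_x\prod_i(1+\zeta_i\chi_{h_i})/\sqrt2$ is a unit $E$-polynomial for all unimodular $\zeta_i$. Its $L^1$ norm, averaged over the $\zeta_i$, is $(2\sqrt2/\pi)^d$. So $E$ contains no $j$-cube for large $j$, as is also shown in \cite{FP}.

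Every unit $E$-polynomial $h$ satisfies $P(|h|\ge2Kb_j)\le1/\Phi(2b_j)<e^{-b_j}$. By Lemma \ref{higher}, there is $j_0$ such that every unit $E$-polynomial $f$ satisfies $P(|f|\ge\eps_jb_j)<\eps_jb_j^{-2}$ for all $j\ge j_0$. Since $\eps_j\le1/j$,
$$
\int\Psi(|f|/K)\le1+\sum_jje^{b_{j-1}}\int_{b_j/j}^{b_j}2v\,P(|f|>Kv)\,dv\le C(j_0)+\sum_{j\ge j_0}j4^{-j}.
$$
The bound does not depend on $f$, so $E$ is a $\Lambda(\Psi)$-set.
\end{proof}

\end{document}
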